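# Sharp conditions on the ordering cone for vector duality via a general scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Grad assigned to a vector optimization problem three vector duals built from convex cone-monotone scalarization functions. We determine two exact limits of this approach. First, consider cone-convex perturbation functions satisfying the classical continuity condition, and an ordering cone that admits a scalarization function. Strong duality for the first dual holds for all such problems and all scalarization functions if and only if the cone is generating and every positive linear functional is continuous. Second, consider convex problems with a given lower bound in a Banach space whose cone is closed, generating and has a strictly positive functional. The convex functions that are strongly increasing above the bound deliver the same solutions as the strongly increasing norms. They always reduce to the linear scalarization if and only if the cone satisfies a facial condition. Within this class of cones, the condition holds for Banach lattices and for finite-dimensional facially exposed cones, and it fails for the exponential and copositive cones. In the noncommutative $L^p$-space, $1\le p<\infty$, of a $\sigma$-finite semifinite von Neumann algebra, it holds exactly when the algebra is finite.

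**Keywords.** vector duality, general scalarization, norm scalarization, proper efficiency, generating cones, exposed faces

## 1 Introduction and preliminaries

Continuing [6, 7], Boţ and Grad [5] developed a perturbational duality theory for vector optimization in which convex cone-monotone functions take the place of linear weights (see also [13]). Their work raises two questions about the ordering cone $K$.

The first concerns regularity. The strong duality statement of [5] requires each scalarization function to be continuous at a suitable point, and this requirement is removed there when $\operatorname{int}(K)\neq\emptyset$. For which cones can it be removed? Theorem 2 answers this for cone-convex perturbation functions, in all separated locally convex spaces and for all cones that admit a scalarization function. For closed cones in Fréchet spaces the answer is: exactly the generating ones. Theorem 3 shows that the failure can be total. If $K$ is closed, has a strictly positive functional and does not generate a Banach space of dimension at least three, then the first dual of [5] is infeasible for some unconstrained linear problem in one variable, although the second dual has strong duality.

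The second question is how much the general scalarization adds to the linear one. We study it in the setting of the (semi)norm scalarization of [5, Subsection 3.3], where the problem has a lower bound $b$ and the scalarization functions are strongly increasing only on $b+K$. We work in Banach spaces with closed generating cones having a strictly positive functional. Theorem 4 computes the image set of the first dual over all these functions and shows that norms already produce it. Theorem 6 characterizes the cones for which nothing is gained over linear weights, and Section 4 decides this property for several classes of cones. For positive semidefinite matrices nothing is gained. For positive Hilbert-Schmidt operators, an equivalent norm can isolate a solution that no successive minimization of continuous linear functionals separates from a dominated point.

Conjugate formulae for composed convex functions under interiority conditions can be found in [9, 10] and [21, Theorem 2.8.10], and recently in [20]. In particular, [9] covers closed generating cones in finite dimensions. The sufficiency part of Theorem 2 rests on a known idea, the automatic continuity of monotone convex functions and of their algebraic subgradients [4, 18]. Our contribution to the first question is that the resulting condition is also necessary.

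For the second question, the closest result we know is due to Jahn [14, Chapter 5]. It says that a point of a set which is nearest to $b$, in a continuous norm strongly increasing on $K$, is properly minimal, provided that the set lies in $b+\operatorname{core}(K)$. Theorem 6 treats sets that merely lie in $b+K$, and it needs no interior points. The facial structure of the exponential and copositive cones is known [11, 16]. The operator-theoretic phenomenon behind Theorem 8 belongs to noncommutative Radon-Nikodym and Lebesgue decomposition theory [2, 12, 15], and we prove the form that we need.

Let $X$, $Y$ and $V$ be separated locally convex spaces with topological duals $X^*$, $Y^*$ and $V^*$. Let $K\subseteq V$ be a nontrivial pointed convex cone. We write $u\le_K v$ for $v-u\in K$ and put $[0,v]=K\cap(v-K)$. The dual cone $K^*$ orders $V^*$ in the same way, and
$$K^{*0}=\{v^*\in K^*:\langle v^*,k\rangle>0\ \ \forall k\in K\setminus\{0\}\}.$$
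The cone $K$ is *generating* if $K-K=V$. A cone in a normed space is *normal* if there is a $c>0$ such that $\|u\|\le c\|v\|$ whenever $u\in[0,v]$. We set $V^\bullet=V\cup\{\infty_K\}$, where $\infty_K$ is a greatest element and $\langle v^*,\infty_K\rangle=+\infty$ for all $v^*\in K^*$.

The symbols $\delta_U$, $\sigma_U$, $s^*$ and $\partial s$ denote the indicator function, the support function, the conjugate and the subdifferential. A function $s$ is *$K$-increasing* on $W\subseteq V$ if $s(u)\le s(v)$ for all $u,v\in W$ with $u\le_K v$. It is *strongly $K$-increasing* on $W$ if this inequality is strict for $u\ne v$. A vector function is *$K$-convex* if it satisfies the convexity inequality with respect to $\le_K$.

We use two classical facts.

- **(F1)** If $\operatorname{int}(K)\ne\emptyset$, or if $V$ is a Fréchet space and $K$ is closed and generating, then every linear functional that is nonnegative on $K$ is continuous [19, V.5.5].
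- **(F2)** A closed convex cone $K$ in a Banach space is generating if and only if $K^*$ is normal. In this case there is a $c>0$ such that each $v\in V$ satisfies $v\le_K k$ for some $k\in K$ with $\|k\|\le c\|v\|$ [1].

## 2 Strong duality without continuity of the scalarization functions

Let $F:X\to V^\bullet$ be proper and consider
$$(PVG)\qquad \operatorname*{Min}_{x\in X}F(x).$$
We call a proper convex function $s:V\to\overline{\mathbb R}$ *admissible* if it is finite and strongly $K$-increasing on $F(\operatorname{dom}F)+K$, and we put $s(\infty_K)=+\infty$. Let $\mathcal S$ be a nonempty set of admissible functions. An element $\bar x\in\operatorname{dom}F$ is an *$\mathcal S$-properly efficient solution* if it minimizes $s\circ F$ for some $s\in\mathcal S$.

Let $\Phi:X\times Y\to V^\bullet$ satisfy $\Phi(\cdot,0)=F$, and write $v^*\Phi=\langle v^*,\Phi(\cdot)\rangle$. The vector duals $(DVG_i^{\mathcal S})$, $i=1,2,3$, of [5] ask for the maximal elements of the image sets
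$$H_1^{\mathcal S}=\{v\in V:\exists (s,v^*,y^*)\in\mathcal S\times K^*\times Y^*,\ s(v)\le -s^*(v^*)-(v^*\Phi)^*(0,y^*)\},$$
$$H_2^{\mathcal S}=\{v\in V:\exists (s,y^*)\in\mathcal S\times Y^*,\ s(v)\le-(s\circ\Phi)^*(0,y^*)\},$$
$$H_3^{\mathcal S}=\{v\in V:\exists s\in\mathcal S,\ s(v)\le\inf_{x\in X}s(F(x))\}.$$

The Young-Fenchel inequality gives $H_1^{\mathcal S}\subseteq H_2^{\mathcal S}\subseteq H_3^{\mathcal S}$. Weak duality [5, Theorem 1] says that no $x\in X$ and $v\in H_3^{\mathcal S}$ satisfy $F(x)\le_K v$ and $F(x)\ne v$. A value of $F$ that lies in $H_i^{\mathcal S}$ is therefore maximal there. Hence *strong duality* for $(DVG_i^{\mathcal S})$ means that $F(\bar x)\in H_i^{\mathcal S}$ for every $\mathcal S$-properly efficient solution $\bar x$. For $i=3$ this always holds.

We consider the regularity condition of [5] that involves only $\Phi$,

$(RC)$  there is an $x'\in X$ such that $(x',0)\in\operatorname{dom}\Phi$ and $\Phi(x',\cdot)$ is continuous at $0$,

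and a condition on the cone,

$(G)$  $K$ is generating and every linear functional on $V$ that is nonnegative on $K$ is continuous.

**Theorem 1.** *Assume that $(G)$ holds, $\Phi$ is $K$-convex and $(RC)$ is fulfilled. Then $H_1^{\mathcal S}=H_2^{\mathcal S}=H_3^{\mathcal S}$ for every $\mathcal S$. In particular, strong duality holds for all three duals.*

**Proof.** Let $s\in\mathcal S$ and $v\in V$ satisfy $s(v)\le\alpha:=\inf_X s\circ F$. Then $\alpha\in\mathbb R$. The set $N=F(\operatorname{dom}F)+K$ is convex, so
$$q(z)=\inf_{n\in N}s(z+n),\qquad z\in V,$$
defines a convex function with $q(0)=\alpha$. If $z=k_1-k_2$ with $k_1,k_2\in K$, the choice $n=F(x')+k_2$ shows that $q(z)<+\infty$. Since $q(0)$ is finite, $q$ is real-valued.

By the Hahn-Banach theorem there is a linear functional $v^*$ with $q\ge\alpha+v^*$ on $V$. For $k\in K$ we have $N+k\subseteq N$, so $q(-k)\le\alpha$. Thus $v^*$ is nonnegative on $K$, and $(G)$ yields $v^*\in K^*$. Moreover,
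$$s(z)\ge q(z-F(x))\ge\alpha+\langle v^*,z-F(x)\rangle\qquad\forall z\in V,\ \forall x\in\operatorname{dom}F.$$
With $p(y)=\inf_{x\in X}(v^*\Phi)(x,y)$, this gives $s^*(v^*)\le p(0)-\alpha$, and both sides are finite.

The function $p$ is convex and, by $(RC)$, bounded from above near $0$. So it has a subgradient $y^*\in Y^*$ at $0$, and $(v^*\Phi)^*(0,y^*)=p^*(y^*)=-p(0)$. Consequently
$$s(v)\le\alpha\le-s^*(v^*)-(v^*\Phi)^*(0,y^*),$$
that is, $v\in H_1^{\mathcal S}$. $\square$

*Remark 1.* In [5, Theorem 5] only $F$ is assumed to be $K$-convex, but this is not sufficient. For $X=Y=V=\mathbb R$, $K=\mathbb R_+$, $s(v)=v$ and $\Phi(x,y)=-|y|$, all data are continuous and $F=0$, yet $H_2^{\{s\}}=\emptyset$.

We show next that $(G)$ cannot be weakened. The assumption of the theorem only excludes the cones for which the theory is void, since $s(F(x)+\cdot)$ satisfies it whenever $s$ is admissible and $x\in\operatorname{dom}F$.

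**Theorem 2.** *Assume that some convex function $s_0:K\to\mathbb R$ is strongly $K$-increasing on $K$. The following statements are equivalent.*

(i) *$(G)$ holds.*

(ii) *Strong duality for $(DVG_1^{\mathcal S})$ holds for every $K$-convex $\Phi$ fulfilling $(RC)$ and every $\mathcal S$.*

(iii) *$H_1^{\mathcal S}=H_2^{\mathcal S}$ for every $K$-convex $\Phi$ fulfilling $(RC)$ and every $\mathcal S$.*

**Proof.** By Theorem 1, (i) implies (ii) and (iii). Suppose that $(G)$ fails, and take $X=Y=\mathbb R$ and $\Phi=0$. For an admissible $s$ and $\mathcal S=\{s\}$, every $x$ is $\mathcal S$-properly efficient and $0\in H_2^{\mathcal S}$, whereas $0\in H_1^{\mathcal S}$ requires $\partial s(0)\ne\emptyset$. It suffices to find an admissible $s$ with $\partial s(0)=\emptyset$. We may assume that $s_0(0)=0$.

If there is a $u\notin K-K$, define $s(k+tu)=s_0(k)-\sqrt t$ for $k\in K$ and $t\ge0$, and $s=+\infty$ elsewhere. This function is well defined and admissible. Since $s(tu)=-\sqrt t$, it has no subgradient at $0$.

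Otherwise $K$ is generating and some discontinuous linear functional $\ell$ is nonnegative on $K$. The function
$$r(v)=\inf\{s_0(k):k\in K,\ v\le_K k\}\tag{1}$$
is real-valued, nonnegative, convex and $K$-increasing on $V$, and it equals $s_0$ on $K$. Hence $s=\ell+r^2$ is admissible. Any $v^*\in\partial s(0)$ would satisfy
$$t\langle v^*,v\rangle\le t\ell(v)+t^2r(v)^2\qquad\forall v\in V,\ \forall t\in(0,1].$$
This forces $v^*\le\ell$, so $v^*=\ell$, which is impossible. $\square$

The example separating the first two duals in [5] uses the trivial cone $\{0\}$. The next statement gives a much stronger separation, with a scalarization function that is lower semicontinuous and increasing on the whole space.

**Theorem 3.** *Let $V$ be a Banach space with $\dim V\ge3$, and let $K$ be closed and not generating, with $K^{*0}\neq\emptyset$. There are a $w\in V$ and a proper, lower semicontinuous, sublinear function $s$, $K$-increasing on $V$, with the following properties. For $X=Y=\mathbb R$, $\Phi(x,y)=xw$ and $\mathcal S=\{s\}$, the function $s$ is admissible, $0$ is an $\mathcal S$-properly efficient solution, and*
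$$F(0)\in H_2^{\mathcal S}=H_3^{\mathcal S},\qquad H_1^{\mathcal S}=\emptyset .$$

**Proof.** Fix $e^*\in K^{*0}$. We first find $g^*\in K^*$, a sequence $f_n^*\in[0,g^*]$ and vectors $u$ and $w\neq0$ such that
$$\langle e^*,w\rangle=0,\qquad \sup_n|\langle f_n^*,w\rangle|<\infty,\qquad\langle f_n^*,u\rangle\to+\infty.\tag{2}$$

Suppose that $\dim(K-K)\ge2$. By (F2), $K^*$ is not normal, so there are $g_n^*\in K^*$ and $f_n^*\in[0,g_n^*]$ with $\|g_n^*\|\le2^{-n}$ and $\|f_n^*\|\ge n$. Put $g^*=\sum_n g_n^*$. After passing to a subsequence, the uniform boundedness principle provides $u$. Choose a nonzero $w=k_1-k_2\in\ker e^*$ with $k_1,k_2\in K$. Then $|\langle f_n^*,w\rangle|\le\langle g^*,k_1+k_2\rangle$, so (2) holds.

If $K$ is a ray, choose any nonzero $w\in\ker e^*$. Since $\dim V\ge3$, some nonzero $f^*\in V^*$ vanishes on $K$ and at $w$. Take $g^*=0$, $f_n^*=nf^*$ and $u$ with $\langle f^*,u\rangle=1$.

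In both cases $w\notin K$, so there is an $a^*\in K^*$ with $\langle a^*,w\rangle=-1$. Define
$$B=\big\{v^*\in e^*+[0,a^*+g^*]:\ -2\le\langle v^*,w\rangle<0,\ \ \langle v^*,w\rangle\langle v^*,u\rangle\le-1\big\}.$$
The set $\{(\alpha,\beta):-2\le\alpha<0,\ \alpha\beta\le-1\}$ is closed and convex in $\mathbb R^2$, so $B$ is weak$^*$ closed and convex.

Given $t\in(0,1]$, choose $\varepsilon\in(0,1]$ with $\varepsilon\sup_n|\langle f_n^*,w\rangle|\le t/2$. The value of $e^*+ta^*+\varepsilon f_n^*$ at $w$ lies in $[-3t/2,-t/2]$, and by (2) this functional belongs to $B$ for large $n$. Hence $B\neq\emptyset$, and $s=\sigma_B$ satisfies $s(w)=0$.

The function $s$ is proper, lower semicontinuous and sublinear. It is finite on $K$, it satisfies $0<s(-w)\le2$, and
$$s(v+k)\ge s(v)+\langle e^*,k\rangle\qquad\forall v\in V,\ \forall k\in K.$$
So $s$ is admissible and $K$-increasing on $V$, and $s(xw)\ge0=s(0)$ for all $x\in\mathbb R$. Since $(s\circ\Phi)^*(0,0)=0$, we get $F(0)\in H_2^{\mathcal S}=H_3^{\mathcal S}$.

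Finally, $s^*=\delta_B$. Each $v^*\in B$ has $\langle v^*,w\rangle\neq0$, so $(v^*\Phi)^*(0,y^*)=+\infty$ for all $y^*$. Thus $H_1^{\mathcal S}=\emptyset$. $\square$

*Example 1.* By (F1), Theorem 1 applies to every Banach lattice, whether or not its cone has interior points. A nonempty quasi interior, however, is not sufficient. Let $K\subseteq C[0,1]$ be the cone of nonnegative nondecreasing functions. It is closed, and evaluation at $1$ belongs to $K^{*0}$. For $k_0(t)=1+t$, the cone $\mathbb R_+(K-k_0)$ contains all Lipschitz functions and is thus dense, so $k_0$ is a quasi interior point. All elements of $K-K$ have bounded variation, so Theorem 3 applies.

## 3 Vector duality for problems bounded from below

In this section **$V$ is a Banach space, $K$ is closed and generating, and $K^{*0}\ne\emptyset$**. We fix $e^*\in K^{*0}$. By (F1), condition $(G)$ holds.

The (semi)norm scalarization of [5] concerns problems with $\Phi(\operatorname{dom}\Phi)\subseteq b+K$. After a translation we may take $b=0$. We compare three sets of scalarization functions:
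$$\mathcal S_K=\{s:\ s\text{ is proper and convex},\ \operatorname{dom}s=K,\ s\text{ is strongly $K$-increasing on }K\},$$
$$\mathcal S_n=\{\gamma+\delta_K:\ \gamma\text{ is a continuous norm on $V$, strongly $K$-increasing on }K\},$$
$$\mathcal S_l=\{\langle v^*,\cdot\rangle:\ v^*\in K^{*0}\}.$$
Their elements are admissible for every $F$ with $F(\operatorname{dom}F)\subseteq K$. The set $\mathcal S_K$ contains $\mathcal S_n$ and all the gauge scalarizations of [5]. If $\operatorname{int}(K)=\emptyset$, its elements are continuous at no point of their domain, which is why we need Theorem 1.

### 3.1 Norm scalarization

For $v\in K$ let
$$K_v^*=\{v^*\in K^*:\langle v^*,k\rangle>0\ \ \forall k\in[0,v]\setminus\{0\}\}\supseteq K^{*0}.$$
The following construction turns each of these functionals into a subgradient of a strongly increasing norm.

**Lemma 1.** *Let $\bar v\in K$ and $v^*\in K^*_{\bar v}$. There is a continuous norm $\gamma$ on $V$, strongly $K$-increasing on $K$, such that $v^*\le\gamma$ on $V$ and $\gamma(\bar v)=\langle v^*,\bar v\rangle$. If $K$ is normal, $\gamma$ is equivalent to the norm of $V$.*

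**Proof.** If $\bar v\ne0$, then $\langle v^*,\bar v\rangle>0$, and after scaling we assume that this value is $1$. Let $Q=\{q^*\in K^*:\|q^*\|\le1\}$. For $(t,q^*)\in[0,1]\times Q$ put
$$u^*_{t,q^*}=\frac{v^*+tq^*+t^2e^*}{1+t\langle q^*,\bar v\rangle+t^2\langle e^*,\bar v\rangle},\qquad\gamma(v)=\max_{(t,q^*)\in[0,1]\times Q}|\langle u^*_{t,q^*},v\rangle|.$$
The maximum exists because $Q$ is weak$^*$ compact, and $\gamma$ is a continuous seminorm. We have $u^*_{0,q^*}=v^*$, and every $u^*_{t,q^*}$ takes the value $\langle v^*,\bar v\rangle$ at $\bar v$. So $v^*\le\gamma$, with equality at $\bar v$.

A quadratic polynomial $\pi$ satisfies $\pi'(0)=4\pi(1/2)-3\pi(0)-\pi(1)$. Applied to the numerator, this gives
$$|\langle q^*,v\rangle|\le8\big(1+\|\bar v\|+\langle e^*,\bar v\rangle\big)\gamma(v)\qquad\forall q^*\in Q,\ \forall v\in V.$$
The supremum of the left-hand side over $Q$ is $\max\{\operatorname{dist}(v,K),\operatorname{dist}(v,-K)\}$. As $K$ is closed and pointed, $\gamma$ is a norm.

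If $K$ is normal and $v=k_1+r_1=-k_2+r_2$ with $k_1,k_2\in K$, then $k_1\in[0,r_2-r_1]$. Hence $\|v\|\le(c+1)(\|r_1\|+\|r_2\|)$, where $c$ is the normality constant. This proves the equivalence of the norms.

Next we claim that
$$\gamma(m)=\langle v^*,m\rangle\quad\Longrightarrow\quad m\le_K\gamma(m)\bar v.\tag{3}$$
Indeed, put $\lambda=\gamma(m)$. For $t>0$, the inequality $\langle u^*_{t,q^*},m\rangle\le\lambda$ reduces to $\langle q^*+te^*,m-\lambda\bar v\rangle\le0$. Letting $t\downarrow0$ gives $\langle q^*,m-\lambda\bar v\rangle\le0$ for all $q^*\in Q$, and (3) follows because $K$ is closed.

Since all $u^*_{t,q^*}$ lie in $K^*$, the norm $\gamma$ is $K$-increasing on $K$. Let $v\in K$, $k\in K\setminus\{0\}$ and $m=v+k/2$. Choose $u^*=u^*_{t,q^*}$ with $\gamma(m)=\langle u^*,m\rangle$. We show that $\langle u^*,k\rangle>0$.

If $t>0$, then $u^*\in K^{*0}$. If $t=0$, then $u^*=v^*$, and (3) gives $k/2\le_K\gamma(m)\bar v$ with $\gamma(m)>0$. So a positive multiple of $k$ lies in $[0,\bar v]$, and $\langle v^*,k\rangle>0$. In both cases
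$$\gamma(v+k)\ge\gamma(m)+\tfrac12\langle u^*,k\rangle>\gamma(m)\ge\gamma(v).\qquad\square$$

We now introduce a vector dual that contains no scalarization function. The problem $(DVG_0)$ asks for the maximal elements of
$$H_0=\{v\in K:\exists(v^*,y^*)\in K^*_v\times Y^*,\ \langle v^*,v\rangle\le-(v^*\Phi)^*(0,y^*)\}.$$
For comparison, the dual via linear scalarization has the image set
$$H_l:=H_1^{\mathcal S_l}=\{v\in V:\exists(v^*,y^*)\in K^{*0}\times Y^*,\ \langle v^*,v\rangle\le-(v^*\Phi)^*(0,y^*)\}.$$
Clearly $H_l\cap K\subseteq H_0$.

**Theorem 4.**

(a) *If $\Phi(\operatorname{dom}\Phi)\subseteq K$, then $H_1^{\mathcal S_K}=H_1^{\mathcal S_n}=H_0$.*

(b) *Let $F$ be $K$-convex with $F(\operatorname{dom}F)\subseteq K$, and let $\bar x\in\operatorname{dom}F$. Then $\bar x$ is $\mathcal S_K$-properly efficient if and only if it is $\mathcal S_n$-properly efficient, and this holds if and only if $\bar x$ minimizes $v^*F$ for some $v^*\in K^*_{F(\bar x)}$.*

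**Proof.** (a) Since the finite values of $\Phi$ lie in $K$,
$$((v^*+z^*)\Phi)^*\le(v^*\Phi)^*\qquad\forall v^*,z^*\in K^*.\tag{4}$$
Let $v\in H_1^{\mathcal S_K}$, with corresponding $(s,v^*,y^*)$. Neither conjugate in the defining inequality takes the value $-\infty$, so $v\in K$ and all terms are finite. For $k\in[0,v]$ we obtain
$$\langle v^*,v-k\rangle\le s(v-k)+s^*(v^*)\le s(v)+s^*(v^*)\le-(v^*\Phi)^*(0,y^*),$$
where the middle inequality is strict if $k\neq0$.

If $v^*\in K_v^*$, the choice $k=0$ gives $v\in H_0$. Otherwise $v^*$ vanishes at some nonzero $k\in[0,v]$, so $\langle v^*,v\rangle<-(v^*\Phi)^*(0,y^*)$. By (4), this inequality persists with $v^*+\varepsilon e^*\in K^{*0}$ in place of $v^*$, for small $\varepsilon>0$. Again $v\in H_0$.

Conversely, let $v\in H_0$, with corresponding $(v^*,y^*)$. Take $\gamma$ from Lemma 1 and $s=\gamma+\delta_K$. Then $s^*(v^*)=0$ and $s(v)=\langle v^*,v\rangle$, so $v\in H_1^{\mathcal S_n}\subseteq H_1^{\mathcal S_K}$.

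(b) Use the trivial perturbation $\Phi(x,y)=F(x)$, which is $K$-convex and fulfills $(RC)$. If $\bar x$ is $\mathcal S_K$-properly efficient, Theorem 1 and (a) give $F(\bar x)\in H_0$. Since $-(v^*\Phi)^*(0,y^*)\le\inf_Xv^*F$, the point $\bar x$ minimizes $v^*F$ for some $v^*\in K^*_{F(\bar x)}$.

Given such a $v^*$, the norm of Lemma 1 satisfies
$$\gamma(F(x))\ge\langle v^*,F(x)\rangle\ge\gamma(F(\bar x))\qquad\forall x\in\operatorname{dom}F,$$
so $\bar x$ is $\mathcal S_n$-properly efficient. The remaining implication follows from $\mathcal S_n\subseteq\mathcal S_K$. $\square$

Weak duality for $(DVG_1^{\mathcal S_K})$, Theorem 1 and Theorem 4(a) give the duality statements for the new dual.

**Theorem 5.** *Let $\Phi(\operatorname{dom}\Phi)\subseteq K$.*

(a) *No $x\in X$ and $v\in H_0$ satisfy $F(x)\le_Kv$ and $F(x)\neq v$.*

(b) *If $\Phi$ is $K$-convex, $(RC)$ is fulfilled and $\bar x$ is $\mathcal S_K$-properly efficient, then $F(\bar x)$ is a maximal element of $H_0$.*

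### 3.2 Linear scalarization

It remains to decide when the weights from $K_v^*$ can be replaced by strictly positive ones. The relevant condition is

$(P)$  for all $\bar v\in K$ and $v^*\in K^*_{\bar v}$ there is a $z^*\in K^*$ with $\langle z^*,\bar v\rangle=0$ and $v^*+z^*\in K^{*0}$.

Recall that $\bar x\in\operatorname{dom}F$ is *properly efficient in the sense of Benson* [3] if the cone
$$T(\bar x)=\operatorname{cl}\big(\mathbb R_+(F(\operatorname{dom}F)+K-F(\bar x))\big)$$
meets $-K$ only at $0$.

**Theorem 6.** *Under the assumptions of this section, the following statements are equivalent.*

(i) *$(P)$ holds.*

(ii) *$H_1^{\mathcal S_K}=H_l\cap K$ for every $\Phi$ with $\Phi(\operatorname{dom}\Phi)\subseteq K$.*

(iii) *For every $K$-convex $F$ with $F(\operatorname{dom}F)\subseteq K$, each $\mathcal S_K$-properly efficient solution is $\mathcal S_l$-properly efficient.*

(iv) *Statement* (iii) *holds with $\mathcal S_n$ in place of $\mathcal S_K$.*

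*They imply the next statement, and they are equivalent to it if $V$ is separable.*

(v) *For every $F$ with $F(\operatorname{dom}F)\subseteq K$, convex or not, each $\mathcal S_K$-properly efficient solution is properly efficient in the sense of Benson.*

**Proof.** (i)⇒(ii). Let $v\in H_0$, with corresponding $(v^*,y^*)$, and take $z^*$ from $(P)$ for $\bar v=v$. By (4),
$$\langle v^*+z^*,v\rangle=\langle v^*,v\rangle\le-((v^*+z^*)\Phi)^*(0,y^*).$$
So $H_0=H_l\cap K$, and Theorem 4(a) applies.

(ii)⇒(iii). Let $\bar x$ be $\mathcal S_K$-properly efficient. With the trivial perturbation, Theorem 1 gives $F(\bar x)\in H_1^{\mathcal S_K}\subseteq H_l$. Hence $\bar x$ minimizes $v^*F$ for some $v^*\in K^{*0}$.

(iii)⇒(iv) is obvious.

(iv)⇒(i). Let $\bar v\in K$ and $v^*\in K^*_{\bar v}$. If $\bar v=0$, take $z^*=e^*$. Otherwise assume that $\langle v^*,\bar v\rangle=1$, and consider the convex problem given by
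$$X=V,\qquad M=\{v\in K:\langle v^*,v\rangle=1\},\qquad F(x)=\begin{cases}x,&x\in M,\\ \infty_K,&\text{otherwise.}\end{cases}\tag{5}$$
By Theorem 4(b), $\bar v$ is $\mathcal S_n$-properly efficient. So it minimizes over $M$ some $u^*\in K^{*0}$, which we scale to $\langle u^*,\bar v\rangle=1$. For each $k\in K$ we have
$$\frac{\bar v+k}{1+\langle v^*,k\rangle}\in M,\tag{6}$$
whence $\langle u^*,k\rangle\ge\langle v^*,k\rangle$. Thus $z^*=u^*-v^*$ is as required.

(i)⇒(v). Let $\bar x$ minimize $s\circ F$, where $s\in\mathcal S_K$, and put $\bar v=F(\bar x)$. We may assume that $s(0)=0$. Let $r$ be the real-valued, convex, $K$-increasing extension (1) of $s|_K$.

The function $r$ is bounded from above near $0$. Otherwise (F2) would give $k_n\in K$ with $\|k_n\|\le2^{-n}$ and $r(k_n)\ge n$, and then $r(\sum_nk_n)=+\infty$. Hence $r$ is locally Lipschitz. Moreover $\partial r(\bar v)\subseteq K^*_{\bar v}$, because each subgradient $v^*$ satisfies
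$$\langle v^*,k\rangle\ge r(\bar v)-r(\bar v-k)\ge0\qquad\forall k\in K,$$
and the last inequality is strict for $k\in[0,\bar v]\setminus\{0\}$.

Suppose that $t_n(v_n-\bar v)\to-k$, where $k\in K\setminus\{0\}$, $t_n>0$ and $v_n\in F(\operatorname{dom}F)+K$. Then $v_n\in K$ and $r(v_n)\ge r(\bar v)$. We may assume that $t_n\to t\in[0,+\infty]$.

- If $t=0$, then $t_nv_n\to-k$, so $-k\in K$. This contradicts pointedness.
- If $0<t<+\infty$, then $\bar v-k/t\in K$ and $r(\bar v-k/t)\ge r(\bar v)$. This contradicts the strong monotonicity of $s$.
- If $t=+\infty$, then $v_n=\bar v-k/t_n+o(1/t_n)$, and the Lipschitz property gives $r'(\bar v;-k)\ge0$. By the max formula, some $v^*\in\partial r(\bar v)$ has $\langle v^*,k\rangle\le0$. Take $z^*$ from $(P)$. From $\langle z^*,v_n-\bar v\rangle\ge0$ we get $\langle z^*,k\rangle\le0$. This contradicts $v^*+z^*\in K^{*0}$.

(v)⇒(iii) for separable $V$. This step is classical. For $K$-convex $F$, the cone $T=T(\bar x)$ is closed and convex and contains $K$. If $T\cap(-K)=\{0\}$, then at each $k\in K\setminus\{0\}$ some element of $T^*\subseteq K^*$ is positive. The intersection of $T^*$ with the dual unit ball has a weak$^*$ dense sequence $(u_n^*)$. Then $\sum_n2^{-n}u_n^*\in T^*\cap K^{*0}$, so $\bar x$ is $\mathcal S_l$-properly efficient. $\square$

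*Remark 2.* The dual via the gauge $\gamma_E$ in [5, Subsection 3.3] is written with $v^*\in K^{*0}$. For $b=0$, its constraints include $v\in K$, $w^*\in-K^*$, $\sigma_E(v^*-w^*)\le1$ and
$$\gamma_E(v-a)\le\langle w^*-v^*,a\rangle-(v^*\Phi)^*(0,y^*).$$
Since $\langle v^*-w^*,v-a\rangle\le\gamma_E(v-a)$, they imply $v\in H_l$. Problem (5), with the trivial perturbation and the norm of Lemma 1, therefore shows that the strong duality statement [5, Theorem 11(b)] fails for every cone of this section that violates $(P)$. For $K$-convex $\Phi$, Theorem 1 restores it once $K^{*0}$ is replaced by $K^*$.

## 4 Vector duality for particular ordering cones

We now decide condition $(P)$ for several classes of cones satisfying the assumptions of Section 3.

### 4.1 Cones in finite-dimensional spaces

The *exposed faces* of $K$ are the sets $K\cap\ker v^*$ with $v^*\in K^*$. For a face $D$, let $\widehat D$ be the smallest exposed face containing $D$.

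**Proposition 1.** *Let $V$ be finite-dimensional and $K$ closed and generating. Then $(P)$ holds if and only if $E\cap D=\{0\}$ implies $E\cap\widehat D=\{0\}$, for every face $D$ and every exposed face $E$. In particular, $(P)$ holds if all faces are exposed.*

**Proof.** The faces of $K$ are the sets $D=\mathbb R_+[0,\bar v]$ with $\bar v\in K$. For $v^*\in K^*$ and $E=K\cap\ker v^*$, the relation $v^*\in K^*_{\bar v}$ means that $E\cap D=\{0\}$. As $z^*$ ranges over the elements of $K^*$ vanishing at $\bar v$, the set $K\cap\ker z^*$ ranges over the exposed faces containing $D$. Finally, $v^*+z^*\in K^{*0}$ means that $E\cap\ker z^*=\{0\}$. $\square$

Thus all statements of Theorem 6 hold for polyhedral, second-order and semidefinite cones.

*Example 2.* Condition $(P)$ fails for the three cones below. In each case $[0,\bar v]$ is the segment from $0$ to $\bar v$ and $\langle v^*,\bar v\rangle=1$, so $v^*\in K^*_{\bar v}$. The given $k\in K\setminus\{0\}$ is annihilated by $v^*$ and by every $z^*\in K^*$ that vanishes at $\bar v$.

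(a) Let $K=\operatorname{cl}\{(x,y,z):y>0,\ ye^{x/y}\le z\}$ be the exponential cone. Its points with $y=0$ are those with $x\le0\le z$. Take $\bar v=v^*=(0,0,1)$ and $k=(-1,0,0)$. Since $(x,1,e^x)\in K$ for all $x\in\mathbb R$, any $z^*=(\alpha,\beta,0)\in K^*$ has $\alpha=0$.

(b) Let $K$ be the cone of copositive matrices of order $n\ge2$, and let $E_{ij}$ be the matrix units. Take $\bar v=E_{11}$, $v^*=\operatorname{trace}$ and $k=E_{12}+E_{21}$. A quadratic form lying between $0$ and $x_1^2$ on $\mathbb R^n_+$ is a multiple of $x_1^2$. The claim about $z^*$ follows from $\lambda^2E_{11}-\lambda k+E_{22}\in K$ for all $\lambda>0$.

(c) Let $K$ be the cone of polynomials of degree at most $2d$, $d\ge2$, that are nonnegative on $\mathbb R$. Take $\bar v=1$, $v^*$ the evaluation at $0$, and $k=t^2$. Bounded polynomials are constant, and the claim about $z^*$ follows from $(t^2-\lambda)^2\in K$ for all $\lambda>0$.

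*Example 3.* Condition $(P)$ is strictly weaker than facial exposedness. Let $K\subseteq\mathbb R^3$ be the cone over the Minkowski sum of $[-1,1]\times\{0\}$ and the unit disc. Its non-exposed faces are the four rays corresponding to $(\pm1,\pm1)$. For such a ray $D$, the face $\widehat D$ is the cone over a flat side. Each point of this side has a unique supporting line, so an exposed face that meets $\widehat D\setminus\{0\}$ contains $D$. By Proposition 1, $(P)$ holds.

### 4.2 Cones of functions and of operators

The cone $K$ has the *Riesz decomposition property* if $[0,k_1+k_2]=[0,k_1]+[0,k_2]$ for all $k_1,k_2\in K$. Every lattice cone has this property.

**Theorem 7.** *Let $V$ be a Banach space, and let $K$ be closed and generating, with $K^{*0}\neq\emptyset$ and the Riesz decomposition property. Then $(P)$ holds. In particular, it holds in every Banach lattice with a strictly positive functional.*

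**Proof.** Let $e^*\in K^{*0}$, $\bar v\in K$, $v^*\in K^*_{\bar v}$ and $D=\mathbb R_+[0,\bar v]$. The set $D$ is a convex cone that contains $[0,h]$ for each $h\in D$. By the Riesz decomposition property,
$$\varphi(k)=\sup\{\langle e^*,h\rangle:h\in[0,k]\cap D\}$$
is additive and positively homogeneous on $K$, so it extends linearly to $V$. The functional $z^*=e^*-\varphi$ is nonnegative on $K$, hence continuous by (F1), and it vanishes at $\bar v$.

Let $k\in K\setminus\{0\}$ satisfy $\langle v^*,k\rangle=0$. Then $v^*$ vanishes on $[0,k]$, so $[0,k]\cap D=\{0\}$ and $\langle z^*,k\rangle=\langle e^*,k\rangle>0$. Hence $v^*+z^*\in K^{*0}$. $\square$

So $(P)$ holds both for nonnegative functions and for positive semidefinite matrices. We finally consider their common generalization.

Let $\mathcal M\neq\{0\}$ be a $\sigma$-finite von Neumann algebra with a normal faithful semifinite trace $\tau$, and let $1\le p<\infty$. Let $V$ be the self-adjoint part of $L^p(\mathcal M,\tau)$ and $K$ its positive cone, which is closed, pointed and generating. We use the following standard facts (see [17]). The cone $K^*$ is the positive cone of $L^{p'}(\mathcal M,\tau)$, where $1/p+1/p'=1$. For $v^*\in K^*$ and $k\in K$, one has $\langle v^*,k\rangle=0$ exactly when their support projections are orthogonal. By $\sigma$-finiteness there is an $e^*\in K^*$ with support $1$, so $e^*\in K^{*0}$. The algebra $\mathcal M$ is *finite* if every isometry in it is unitary. In that case it has a normal faithful finite trace.

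**Theorem 8.** *In this setting, $(P)$ holds if and only if $\mathcal M$ is finite.*

**Proof.** Let $\mathcal M$ be finite, with a normal faithful finite trace $\tau_0$. Take $\bar v\in K$ and $v^*\in K^*_{\bar v}$. Let $e$ be the support of $\bar v$, let $1-f$ be the support of $v^*$, and put $g=e\wedge f$.

The spectral projections $e_n=\chi_{[1/n,\infty)}(\bar v)$ increase to $e$ and satisfy $e_n\le n\bar v$. Thus $\frac1n(g\wedge e_n)$ lies in $[0,\bar v]$ and is annihilated by $v^*$, so $g\wedge e_n=0$. By Kaplansky's formula,
$$\tau_0(g)+\tau_0(e_n)=\tau_0(g\vee e_n)+\tau_0(g\wedge e_n)\le\tau_0(e).$$
Letting $n\to\infty$ gives $g=0$.

Define $z^*\in K^*$ by $\langle z^*,v\rangle=\langle e^*,(1-e)v(1-e)\rangle$. It vanishes at $\bar v$. If $k\in K$ is annihilated by both $v^*$ and $z^*$, its support lies below $f$ and below $e$, so $k=0$. Hence $(P)$ holds.

Now suppose that $\mathcal M$ contains an isometry $w$ with $ww^*\ne1$; on elements of $\mathcal M$ the star denotes the adjoint. Choose a nonzero projection $r\le1-ww^*$ with $\tau(r)<\infty$. The elements $e_{ij}=w^{i-1}r(w^*)^{j-1}$, $i,j\ge1$, are matrix units with $\tau(e_{ii})=\tau(r)$. Put
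$$\bar v=\sum_{i\ge1}4^{-i}e_{ii},\qquad u=\sqrt3\sum_{i\ge1}2^{-i}e_{i1},\qquad f=uu^*.$$
Then $\bar v\in K$ and $u^*u=e_{11}$. So $f$ is a nonzero projection of finite trace, and it lies below the support of $\bar v$. Define $v^*\in K^*$ by
$$\langle v^*,v\rangle=\langle e^*,(1-f)v(1-f)\rangle.$$

We check that $v^*\in K^*_{\bar v}$. Let $k\in[0,\bar v]$ satisfy $\langle v^*,k\rangle=0$. Then $k$ is bounded and $k=fkf=uhu^*$, where $h=u^*ku\ge0$ and $h=e_{11}he_{11}$. For $c_n=\sum_{i\le n}2^ie_{i1}$ we have $u^*c_n=\sqrt3\,n\,e_{11}$, whence
$$3n^2h=c_n^*kc_n\le c_n^*\bar vc_n=n\,e_{11}\qquad\forall n\ge1.$$
Thus $h=0$ and $k=0$.

On the other hand, if $z^*\in K^*$ vanishes at $\bar v$, its support is orthogonal to that of $\bar v$, so $z^*$ vanishes at $f$. Then $\langle v^*+z^*,f\rangle=0$, and $(P)$ fails. $\square$

*Example 4.* Let $V$ be the space of self-adjoint Hilbert-Schmidt operators on $\ell^2$. In the last construction take $\bar v=\operatorname{diag}(4^{-i})$, so that $f$ is the projection onto the line through $(2^{-i})_{i\ge1}$. Scale $v^*$ so that $\langle v^*,\bar v\rangle=1$, and consider problem (5). It has a linear objective and a single linear equality constraint over $K$.

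Since $K$ is normal, the norm $\gamma$ of Lemma 1 is equivalent to the Hilbert-Schmidt norm. Its only minimizer over $M$ is $\bar v$. Indeed, by (3) any minimizer $m$ satisfies $\bar v-m\in[0,\bar v]\cap\ker v^*=\{0\}$.

Now let $u^*\in V^*$ be any functional minimized over $M$ at $\bar v$. By (6), the functional $u^*-\langle u^*,\bar v\rangle v^*$ is nonnegative on $K$. It vanishes at the injective operator $\bar v$, so it is zero. Hence $u^*$ is constant on $M$, which also contains the dominated point $\bar v+f$. Consequently, no successive minimization of continuous linear functionals, of any length, can retain $\bar v$ and discard $\bar v+f$, although a single norm scalarization does.

## References

[1] T. Andô (1962): *On fundamental properties of a Banach space with a cone*, Pacific Journal of Mathematics 12:1163–1169.

[2] T. Andô (1976): *Lebesgue-type decomposition of positive operators*, Acta Scientiarum Mathematicarum (Szeged) 38:253–260.

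[3] H.P. Benson (1979): *An improved definition of proper efficiency for vector maximization with respect to cones*, Journal of Mathematical Analysis and Applications 71:232–241.

[4] J.M. Borwein (1987): *Automatic continuity and openness of convex relations*, Proceedings of the American Mathematical Society 99:49–55.

[5] R.I. Boţ, S.-M. Grad (2011): *Duality for vector optimization problems via a general scalarization*, Optimization 60:1269–1290.

[6] R.I. Boţ, S.-M. Grad, G. Wanka (2007): *A general approach for studying duality in multiobjective optimization*, Mathematical Methods of Operations Research 65:417–444.

[7] R.I. Boţ, S.-M. Grad, G. Wanka (2009): *Duality in vector optimization*, Springer, Berlin-Heidelberg.

[8] C.D. Aliprantis, R. Tourky (2007): *Cones and duality*, American Mathematical Society, Providence. (A textbook account of the facts on ordered Banach spaces used here.)

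[9] J.V. Burke, T. Hoheisel, Q.V. Nguyen (2021): *A study of convex convex-composite functions via infimal convolution with applications*, Mathematics of Operations Research 46:1324–1348.

[10] C. Combari, M. Laghdir, L. Thibault (1994): *Sous-différentiels de fonctions convexes composées*, Annales des Sciences Mathématiques du Québec 18:119–148.

[11] P.J.C. Dickinson (2011): *Geometry of the copositive and completely positive cones*, Journal of Mathematical Analysis and Applications 380:377–395.

[12] H.A. Dye (1952): *The Radon-Nikodým theorem for finite rings of operators*, Transactions of the American Mathematical Society 72:243–280.

[13] S.-M. Grad (2015): *Vector optimization and monotone operators via convex duality*, Springer, Cham.

[14] J. Jahn (2004): *Vector optimization: theory, applications, and extensions*, Springer, Berlin.

[15] H. Kosaki (1985): *Lebesgue decomposition of states on a von Neumann algebra*, American Journal of Mathematics 107:697–735.

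[16] S.B. Lindstrom, B.F. Lourenço, T.K. Pong (2023): *Error bounds, facial residual functions and applications to the exponential cone*, Mathematical Programming 200:229–278.

[17] G. Pisier, Q. Xu (2003): *Non-commutative $L^p$-spaces*, in: Handbook of the geometry of Banach spaces, Vol. 2, North-Holland, Amsterdam, pp. 1459–1517.

[18] A. Ruszczyński, A. Shapiro (2006): *Optimization of convex risk functions*, Mathematics of Operations Research 31:433–452.

[19] H.H. Schaefer (1971): *Topological vector spaces*, Springer, New York.

[20] J.P. Vielma (2026): *Convex analysis for composite functions without K-convexity*, arXiv:2601.10843.

[21] C. Zălinescu (2002): *Convex analysis in general vector spaces*, World Scientific, River Edge.
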